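\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rmq}{Remark}
\newtheorem{Def}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ell}{\mathcal E}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large An elementary proof of asymptotic normality for robust multiple-set linear canonical analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We give a short, self-contained proof of the central limit theorem of Djemby Bivigou and Nkiet for multiple-set linear canonical analysis based on the minimum covariance determinant (MCD) estimator. Subtracting a constant from the density removes the first order effect of the boundary of the trimming ellipsoid, and the expansion of the estimator is then read off from three moment identities. Neither the asymptotic theory of the MCD nor empirical process theory is used. The proof applies to every fixed point of the concentration step. It also gives the influence function and the test for mutual non-correlation, and it corrects three printed formulas.

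\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the dependence between several random vectors through the spectrum of an operator $T$ built from their joint covariance. Djemby Bivigou and Nkiet \cite{DN} estimate $T$ by plugging in the MCD estimator. Their main limit theorem (\cite{DN}, Theorem 5) states that the resulting estimator is asymptotically normal under an elliptical model; their limit laws for the canonical coefficients and for a test statistic are deduced from it. The proof linearizes the estimator and imports an expansion of the MCD due to Cator and Lopuha\"a \cite{CL10}. The linearization can be shortened by the known observation that only the shape of a scatter matrix matters in such problems (\cite{Tyler}, \cite{Taskinen}), and the MCD shape has been studied, building on \cite{CL10}, in \cite{PV}. The difficulty lies in the imported expansion. Its proof, the only one we know, runs through three papers. Uniqueness of the population MCD comes from \cite{BDJ}. Existence and continuity of the MCD functional, and an abstract expansion obtained by empirical process theory, come from \cite{CL12}. Finally, \cite{CL10} differentiates integrals over a moving ellipsoid, evaluates the resulting surface integrals, proves that the derivative is nonsingular and inverts it.

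In this paper, we prove the theorem directly from the definition of the estimator. The idea is that the uniform distribution on any ellipsoid has the center and the shape of that ellipsoid. We may therefore subtract a constant from the density in the equations satisfied by the MCD. If we subtract the value of the density on the limiting boundary, moving that boundary has no first order effect, so there is no derivative to compute and no linear system to invert. Consistency follows from two reflections, and the one stochastic remainder is bounded by Chebyshev's inequality. The only limit theorems we use are the law of large numbers and the classical central limit theorem. The argument is specific to the elliptical model of \cite{DN}, whereas \cite{CL12} treats much more general distributions.

We have not found this subtraction in the literature on the MCD. The other ingredients are classical, and are reproved here. Lemma \ref{stable} is the concentration argument of \cite{Grubel} and \cite{RV}; symmetry arguments like that of Lemma \ref{cons} are usual in uniqueness proofs (e.g., \cite{TT}); and Lemma \ref{rem} follows the covering argument of Huber \cite{Huber}.

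Section 2 fixes the notation and Section 3 states the main theorem. The statement printed in \cite{DN} contains a superfluous term, which is discussed in Remark \ref{r1}. Sections 4 and 5 give the influence function and the test as by-products. All proofs are collected in Section 6.

\section{Robust multiple-set linear canonical analysis (RMSLCA)}

\subsection{The model}

Let $X_1,\dots,X_K$, $K\geq2$, take values in Euclidean spaces of dimensions $p_1,\dots,p_K$. After choosing orthonormal bases, $X=(X_1,\dots,X_K)$ is a vector of $\R^q$, $q=\sum_kp_k$, and operators are matrices with $K\times K$ blocks. Write $f(A)$ for the block diagonal part of $A$ and $g(A)=A-f(A)$. The assumptions are those of \cite{DN}:

\medskip
\noindent$(\mathcal A_1)$: $X$ is centered and square integrable, with covariance $V$;

\smallskip
\noindent$(\mathcal A_2)$: $f(V)=I$;

\smallskip
\noindent$(\mathcal A_3)$: $X$ has density $(\det V)^{-1/2}h(x^\top V^{-1}x)$, where $h:[0,\infty)\to[0,\infty)$ satisfies $h'<0$.

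\medskip
\noindent MSLCA is the spectral analysis of $T=F(V)=g(V)$, where
\[
F(A)=f(A)^{-1/2}g(A)f(A)^{-1/2}.
\]
Note that $F(\lambda A)=F(A)$ for $\lambda>0$. For symmetric $H$ we have $(I+f(H))^{-1/2}=I-\frac12f(H)+O(\|H\|^2)$, hence
\begin{equation}\label{taylor}
\begin{gathered}
F(V+H)=T+D(H)+O(\|H\|^2),\\
D(H)=g(H)-\tfrac12\big(f(H)T+Tf(H)\big),\qquad D(V)=0.
\end{gathered}
\end{equation}
We put $J(x)=D(xx^\top)$. This is the double sum appearing in Theorems 1 and 5 of \cite{DN}: its diagonal blocks vanish, and its block $(k,\ell)$, $k\neq\ell$, is $x_kx_\ell^\top-\frac12(x_kx_k^\top V_{k\ell}+V_{k\ell}x_\ell x_\ell^\top)$.

Fix $0<\gamma<1$. Let $P$ be the law of $Y=V^{-1/2}X$, whose density is $h(\|y\|^2)$. Let $B=\{\|y\|\leq r\}$ be the ball with $P(B)=\gamma$, and $E_\gamma=V^{1/2}B$. Since $h$ is strictly decreasing, the constants
\[
c=h(r^2),\qquad a=\int_B\big(h(\|y\|^2)-c\big)\,dy,\qquad b=\int_By_1^2\big(h(\|y\|^2)-c\big)\,dy
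\]
are positive. We write $|G|$ for the volume of a set $G$, and $Qu$ for $\int u\,dQ$.

\subsection{Estimation based on the MCD}

Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$, and let $h_n$ be integers with $h_n/n\to\gamma$, for instance $h_n=\lceil n\gamma\rceil$. Among the subsamples of size $h_n$ of the first $n$ observations, choose one whose empirical covariance $\widetilde V_n$ has the least determinant. The RMSLCA estimator is $\widetilde T_n=F(\widetilde V_n)$. All choices are understood to be measurable.

More generally, let $Q$ be a probability measure with finite second moments. A \emph{weight} is a Borel function $\phi:\R^q\to[0,1]$ of mass $Q\phi>0$. Its mean $m(\phi)$ and covariance $C(\phi)$ are those of the probability measure $\phi\,dQ/Q\phi$. A subsample is identified with its indicator, $Q$ being the empirical measure.

\begin{Def}
A weight $\phi$ with mean $m$ and invertible covariance $C$ is stable if, with $d(y)=(y-m)^\top C^{-1}(y-m)$, there is $s>0$ such that $\one_{\{d<s\}}\leq\phi\leq\one_{\{d\leq s\}}$ holds $Q$-almost everywhere.
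\end{Def}

\noindent Thus a subsample is stable when it is a fixed point of the concentration step of \cite{RV}. This is the only property of the MCD that we shall use.

\section{Asymptotics for RMSLCA}

\begin{Theo}\label{main}
Assume $(\mathcal A_1)$--$(\mathcal A_3)$. Then
\begin{equation}\label{bahadur}
\sqrt n\,(\widetilde T_n-T)=\frac1{b\sqrt n}\sum_{i=1}^n\one_{E_\gamma}(X^{(i)})\,J(X^{(i)})+o_P(1).
\end{equation}
Consequently $\sqrt n\,(\widetilde T_n-T)$ converges in distribution to the centered normal law having the covariance of
\[
Z_\gamma=b^{-1}\one_{E_\gamma}(X)\,J(X).
\]
The same holds if $\widetilde V_n$ is the covariance of any stable subsample of size $h_n$.
\end{Theo}

\begin{Rmq}\label{r1}\upshape
Put $\sigma_\gamma^2=\gamma^{-1}P(\one_By_1^2)<1$. The constant $\kappa_3$ of \cite{DN} satisfies, by its definition,
\[
\sigma_\gamma^2/\kappa_3=\gamma\sigma_\gamma^2-c|B|r^2/(q+2)=b,
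\]
so our factor $b^{-1}$ is their $\sigma_\gamma^{-2}\kappa_3$. Their Theorem 5 adds to $Z_\gamma$ a term $(\sigma_\gamma^{-2}-1)w(\|Y\|)T$, where $w(\|Y\|)$ is bounded and nonconstant. It arises at the very end of their proof, where $\sigma_\gamma^{-2}D(V)$ is evaluated as $(\sigma_\gamma^{-2}-1)T$ instead of $0$. The term has to be deleted: since $\E(Z_\gamma\mid\|Y\|)=0$, it strictly increases the variance whenever $T\neq0$. Theorem \ref{main} contains their theorem with this slip corrected.
\end{Rmq}

\section{Influence function}

The functional corresponding to $\widetilde T_n$ is $\mathbb T_\gamma(Q)=F(C(\phi))$, where $\phi$ minimizes $\det C(\phi)$ among the weights of mass $\gamma$, as in \cite{CL12}. Its influence function at $x$ is the right derivative at $\varepsilon=0$ of $\mathbb T_\gamma((1-\varepsilon)\mathbb P_X+\varepsilon\delta_x)$, where $\mathbb P_X$ is the law of $X$. Put
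\[
\mu=1-c|B|\Big(\frac qa+\frac{(q-1)r^2}{2b}\Big).
\]

\begin{Theo}\label{infl}
Assume $(\mathcal A_1)$--$(\mathcal A_3)$. For every $x$ and every choice of the minimizers,
\[
\mathrm{IF}(x;\mathbb T_\gamma,\mathbb P_X)=b^{-1}\omega(x)J(x),
\]
where $\omega=1$ in the interior of $E_\gamma$, $\omega=0$ outside $E_\gamma$, and $\omega=\gamma/\max(\gamma,\mu)$ on the boundary. In particular, the influence function is bounded.
\end{Theo}

\begin{Rmq}\upshape
Integration by parts shows that the constant $\kappa_0$ of \cite{DN} is $-b/2$. Off the boundary we thus obtain their Theorem 3 without its factor $\sigma_\gamma^{-2}$; the formula of \cite{CH} used there already includes this consistency factor. Boundary points are excluded in \cite{CL10}. The constant $\mu$ occurs in the work of Li and Jin \cite{LJ}, who study the weight of a contaminating point near the boundary when $h$ is of class $C^2$.
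\end{Rmq}

\section{Test for mutual non-correlation}

Let $\mathcal H_0$ be the hypothesis that $V_{k\ell}=0$ for all $k\neq\ell$. The statistic $\widetilde S_n$ of \cite{DN} is the sum of the squares of the $d_0=\sum_{\ell<k}p_kp_\ell$ entries of $\widetilde T_n$ below the block diagonal.

\begin{Cor}\label{test}
Under $(\mathcal A_1)$--$(\mathcal A_3)$ and $\mathcal H_0$, $n\widetilde S_n/\tau$ converges in distribution to $\chi^2_{d_0}$, where
\[
\tau=\frac{\E\big(\one_{E_\gamma}(X)\|X\|^4\big)}{b^2\,q(q+2)}.
\]
\end{Cor}

\noindent This is Theorem 7 of \cite{DN}, in which $q(q+1)$ should read $q(q+2)$.

\section{Proofs}

The MCD and the notion of stability are affine equivariant, so we work with $Y$ and $P$. A covariance $C$ in these coordinates corresponds to $V^{1/2}CV^{1/2}$ in the original ones.

\subsection{Preliminary lemmas}

\subsubsection{Stability}

\begin{Lem}\label{stable}
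Let $\phi$ have mass less than $1$ and invertible covariance $C$. If $\phi$ minimizes the determinant among the weights of the same mass, or among the subsamples of the same size, then it is stable.
\end{Lem}

\pf Choose a competitor $\psi$ by filling the prescribed mass in increasing order of $d$, so that $\one_{\{d<s\}}\leq\psi\leq\one_{\{d\leq s\}}$ for some $s$. By the arithmetic-geometric mean inequality and minimality,
\[
\frac{Q(\psi d)}{Q\psi}\geq\mathrm{tr}\big(C^{-1}C(\psi)\big)\geq q\Big(\frac{\det C(\psi)}{\det C}\Big)^{1/q}\geq q=\frac{Q(\phi d)}{Q\phi}.
\]
Hence $Q((\phi-\psi)(d-s))\leq0$. The integrand is nonnegative, so $\phi=\psi$ almost everywhere on $\{d\neq s\}$. The last equality of the display then gives $s\geq q>0$.\epf

For $\theta=(m,S,s)$, with $S$ positive definite and $s>0$, put
\[
p_\theta(y)=s-(y-m)^\top S^{-1}(y-m),\qquad\Ell(\theta)=\{p_\theta\geq0\}.
\]
We say that $\phi$ \emph{fits} $\theta$ if $\one_{\{p_\theta>0\}}\leq\phi\leq\one_{\{p_\theta\geq0\}}$ everywhere. After a change on a $Q$-null set, which we always make, a stable weight fits some $(m,S,s)$ in which $m$ is its mean and $S=C/(\det C)^{1/q}$. The ball $B$ corresponds to $\theta_*=(0,I,r^2)$.

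Fix a compact convex neighborhood $U$ of $\theta_*$ on which $\Ell(\theta)\subset2B$. Let $L$ be a Lipschitz constant of $\theta\mapsto p_\theta(y)$ on $U$, valid for all $y\in2B$. If $\theta,\theta'\in U$, $\|\theta-\theta'\|\leq\delta\leq1$ and $\phi$ fits $\theta$, then
\begin{equation}\label{shell}
|\phi-\one_{\Ell(\theta')}|\leq\one_{N(\theta',\delta)},\qquad N(\theta',\delta):=\{y\in2B:|p_{\theta'}(y)|\leq L\delta\},
\end{equation}
because $p_\theta p_{\theta'}\leq0$ wherever the left side is nonzero. The shell $N(\theta',\delta)$ lies between two homothetic ellipsoids and has volume $O(\delta)$, uniformly in $\theta'\in U$. As $h\leq h(0)$, its probability under $P$ is also $O(\delta)$.

\subsubsection{Consistency}

The next two lemmas are deterministic. In both, $Q_n$ are probability measures with
\begin{equation}\label{conv}
Q_n\to P\ \text{ weakly},\qquad Q_n\|y\|^2\to P\|y\|^2,
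\end{equation}
and $\phi_n$ is a stable weight for $Q_n$, with mass $\gamma_n\to\gamma$, covariance $C_n$ and parameter $\theta_n=(m_n,S_n,s_n)$ as above. The letter $u$ denotes a polynomial of degree at most $2$, possibly with vector or matrix values.

\begin{Lem}\label{cons}
We have $\theta_n\to\theta_*$ and $Q_n(\phi_nu)\to P(\one_Bu)$.
\end{Lem}

\pf It suffices to prove this along a further subsequence of any given subsequence. We may therefore assume that $p_{\theta_n}$, divided by the norm of its coefficient vector, tends to a polynomial $p\neq0$. Put $G=\{p>0\}$. Let $\chi$ be continuous, with $0\leq\chi\leq1$ and compact support in $\{p\neq0\}$. For large $n$, $\chi\phi_n$ equals the continuous function $\chi\one_G$. So \eqref{conv} gives
\[
\limsup_n\big\|Q_n(\phi_nu)-P(\one_Gu)\big\|\leq\mathrm{const}\cdot P\big((1-\chi)(1+\|y\|^2)\big).
\]
The right side can be made arbitrarily small, since $P(p=0)=0$. Thus $Q_n(\phi_nu)\to P(\one_Gu)$. In particular $P(G)=\gamma$, and $m_n$, $C_n$ tend to the mean $m$ and the covariance $C$ of $P$ conditioned on $G$. As $P$ has a density, $C$ is invertible, and $S_n$ tends to a multiple $S$ of $C$. Extracting again, let $s_n\to s\in[0,\infty]$. Then $G=\{(y-m)^\top S^{-1}(y-m)<s\}$, and $0<s<\infty$ because $0<\gamma<1$. It remains to show that the ellipsoid $G$ is a ball centered at $0$.

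Since $m$ is the conditional mean, the reflection $z\mapsto-z$ of $G-m$ gives
\[
\int_{G-m}z^\top m\,\big[h(\|m+z\|^2)-h(\|m-z\|^2)\big]\,dz=0.
\]
The integrand is negative wherever $z^\top m\neq0$. Hence $m=0$.

Take coordinates along the axes of $G$, with semi-axes $l_1,\dots,l_q$. Substitute $y_i=l_iz_i$ and write $v(z)=\sum_il_i^2z_i^2$. Since $C$ is proportional to $\mathrm{diag}(l_i^2)$, the integral $\int_{\|z\|<1}z_i^2h(v(z))\,dz$ does not depend on $i$. If $z'$ denotes $z$ with its coordinates $i$ and $j$ exchanged, it follows that
\[
\int_{\|z\|<1}(z_i^2-z_j^2)\big[h(v(z))-h(v(z'))\big]\,dz=0.
\]
Now $v(z)-v(z')=(l_i^2-l_j^2)(z_i^2-z_j^2)$, so $l_i>l_j$ would make the integrand negative almost everywhere. Thus all semi-axes are equal, and $P(G)=\gamma$ shows that they equal $r$.\epf

\subsubsection{Linearization}

Let $B_n$ be the centered ball with $P(B_n)=\gamma_n$, and let $r_n\to r$ be its radius. Put
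\[
\theta_n^0=(0,I,r_n^2),\qquad t_n=\|\theta_n-\theta_n^0\|,\qquad\xi_n(u)=(Q_n-P)(\phi_nu).
\]
Let $\|\xi_n\|$ be the maximum of $|\xi_n(u)|$ over the monomials of degree at most $2$. By Lemma \ref{cons}, $t_n\to0$ and $\|\xi_n\|\to0$. Finally put $J_0(y)=J(V^{1/2}y)$. Since $P(\one_Byy^\top)$ is a multiple of $I$ and $D(V)=0$, we have
\begin{equation}\label{centered}
P(\one_BJ_0)=0.
\end{equation}

\begin{Lem}\label{lin}
We have $t_n=O(\|\xi_n\|)$ and
\[
F(V^{1/2}C_nV^{1/2})=T+b^{-1}\xi_n(J_0)+o(\|\xi_n\|).
\]
\end{Lem}

\pf Write $\Ell_n=\Ell(\theta_n)$. By \eqref{shell}, the symmetric difference of $\Ell_n$ and $B_n$ has volume $O(t_n)$. On this set $\|y\|\to r$ uniformly, so $h(\|y\|^2)-c\to0$ uniformly. Therefore
\begin{align}
Q_n(\phi_nu)-c\int_{\Ell_n}u\,dy&=\xi_n(u)+\int_{\Ell_n}u\,\big(h(\|y\|^2)-c\big)\,dy\nonumber\\
&=\xi_n(u)+\int_{B_n}u\,\big(h(\|y\|^2)-c\big)\,dy+o(t_n).\label{key}
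\end{align}
The two measures on the left, $\phi_n\,dQ_n$ and $c\one_{\Ell_n}dy$, both have mean $m_n$ and covariance proportional to $S_n$. Taking $u=1$, $y$ and $yy^\top$ in \eqref{key} thus gives
\begin{align}
c\,(|B_n|-|\Ell_n|)&=\xi_n(1)+o(t_n),\label{e0}\\
a_nm_n&=\xi_n(y)+o(t_n),\label{e1}\\
\lambda_nS_n+a_nm_nm_n^\top&=b_nI+\xi_n(yy^\top)+o(t_n),\label{e2}
\end{align}
where $\lambda_n$ is a scalar, $a_n=\gamma_n-c|\Ell_n|\to a$ and $b_n=\int_{B_n}y_1^2(h(\|y\|^2)-c)\,dy\to b$. Since $m_nm_n^\top=O(t_n^2)$, \eqref{e2} shows that, for large $n$,
\begin{equation}\label{shape}
S_n\ \text{ is a positive multiple of }\ I+b_n^{-1}\xi_n(yy^\top)+o(t_n).
\end{equation}
Recall that $\det S_n=1$, so that $|\Ell_n|/|B_n|=(s_n/r_n^2)^{q/2}$. Hence \eqref{e0}, \eqref{e1} and \eqref{shape} show respectively that $s_n-r_n^2$, $m_n$ and $S_n-I$ are $O(\|\xi_n\|)+o(t_n)$. This proves $t_n=O(\|\xi_n\|)$. By \eqref{shape}, $V^{1/2}C_nV^{1/2}$ is then a positive multiple of
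\[
V+b^{-1}V^{1/2}\xi_n(yy^\top)V^{1/2}+o(\|\xi_n\|).
\]
The scale invariance of $F$ and \eqref{taylor} finish the proof.\epf

\subsubsection{The sampling remainder}

Now let $Q_n=P_n$ be the empirical measure of the $V^{-1/2}X^{(i)}$, $i\leq n$, and let $\phi_n$ come from a stable subsample of size $h_n$. By the strong law of large numbers \eqref{conv} holds almost surely, hence so do Lemmas \ref{cons} and \ref{lin}. Note that $\gamma_n=h_n/n$, $B_n$ and $\theta_n^0$ are not random.

\begin{Lem}\label{rem}
We have $(P_n-P)\big((\phi_n-\one_{B_n})u\big)=o_P(t_n+n^{-1/2})$.
\end{Lem}

\pf We may assume that $u$ is scalar, with $|u|\leq1$ on $2B$. Fix $\eta\in(0,1)$, and fix $t_*\in(0,1]$ such that the ball of radius $t_*$ about $\theta_n^0$ lies in $U$ for large $n$. For each scale $t=2^in^{-1/2}\leq t_*$, $i\geq0$, choose an $\eta t$-net in the ball of radius $t$ about $\theta_n^0$, with cardinality depending only on $\eta$ and $q$. To each point $\theta'$ of this net attach the two functions
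\[
(\one_{\Ell(\theta')}-\one_{B_n})u\qquad\text{and}\qquad\one_{N(\theta',\eta t)}.
\]
By \eqref{shell}, each such function $\psi$ has variance $O(t)$ under $P$. By Chebyshev's inequality, $|(P_n-P)\psi|>\eta t$ has probability $O(1/(\eta^2nt))$. For fixed $\eta$, the sum of these probabilities over all net points and all scales is $O(n^{-1/2})$.

So, with probability tending to $1$, none of these deviations occurs and $2t_n+n^{-1/2}\leq t_*$. On this event take the least scale $t\geq t_n$, which satisfies $t\leq2t_n+n^{-1/2}$, and a point $\theta'$ of its net within $\eta t$ of $\theta_n$. With $N=N(\theta',\eta t)$, \eqref{shell} gives
\[
\big|(P_n-P)\big((\phi_n-\one_{B_n})u\big)\big|\leq\eta t+P_n(N)+P(N)\leq2\eta t+2P(N)\leq M\eta t,
\]
where $M$ depends on neither $\eta$ nor $n$. As $\eta$ is arbitrary, the lemma follows.\epf

\subsection{Proof of Theorem \ref{main}}

Almost surely, every subsample of more than $q$ points has invertible covariance. The MCD subsample is therefore stable for large $n$ by Lemma \ref{stable}, and it suffices to treat stable subsamples. Since $r_n\to r$, the entries of $(P_n-P)((\one_{B_n}-\one_B)u)$ have variance $o(1/n)$. With Lemma \ref{rem} this gives
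\begin{equation}\label{xi}
\xi_n(u)=(P_n-P)(\one_Bu)+o_P(t_n+n^{-1/2}).
\end{equation}
The first term on the right is $O_P(n^{-1/2})$. By Lemma \ref{lin}, $t_n=O_P(n^{-1/2})+o_P(t_n)$, so both $t_n$ and $\|\xi_n\|$ are $O_P(n^{-1/2})$. Lemma \ref{lin}, \eqref{xi} with $u=J_0$, and \eqref{centered} now yield
\[
\widetilde T_n-T=b^{-1}P_n(\one_BJ_0)+o_P(n^{-1/2}),
\]
which is \eqref{bahadur}. Its summands are independent, identically distributed, bounded and centered, so the central limit theorem applies.\epf

\subsection{Proof of Theorem \ref{infl}}

Let $z=V^{-1/2}x$ and $Q_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_z$, $0\leq\varepsilon<\gamma$. The weights of mass $\gamma$ form a weak-$*$ compact subset of $L^\infty(Q_\varepsilon)$ on which the covariance is continuous, so a minimizer $\phi_\varepsilon$ exists. Its covariance is invertible because hyperplanes have mass at most $\varepsilon<\gamma$. It is thus stable. Lemma \ref{cons} with $Q_n=P$ gives $\mathbb T_\gamma(\mathbb P_X)=T$, and Lemmas \ref{cons} and \ref{lin} apply along any sequence $\varepsilon\downarrow0$. With $\omega_\varepsilon=\phi_\varepsilon(z)$ we have
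\[
\xi_\varepsilon(u)=\varepsilon\big(\omega_\varepsilon u(z)-P(\one_Bu)\big)+o(\varepsilon).
\]
By Lemma \ref{lin} and \eqref{centered}, the functional equals $T+\varepsilon b^{-1}\omega_\varepsilon J(x)+o(\varepsilon)$. If $\|z\|\neq r$, then $\theta_\varepsilon\to\theta_*$ forces $\omega_\varepsilon=\one_B(z)$ for small $\varepsilon$, as required.

If $\|z\|=r$, put $e=qc|B|/(2r^2)$. Up to $o(\varepsilon)$, relations \eqref{e0}, \eqref{e1} and \eqref{shape} read
\[
s_\varepsilon-r^2=\frac{\varepsilon(\gamma-\omega_\varepsilon)}e,\qquad m_\varepsilon=\frac{\varepsilon\omega_\varepsilon}a\,z,\qquad S_\varepsilon-I=\frac{\varepsilon\omega_\varepsilon}b\Big(zz^\top-\frac{r^2}qI\Big).
\]
Hence $e\,p_{\theta_\varepsilon}(z)=\varepsilon(\gamma-\mu\omega_\varepsilon)+o(\varepsilon)$. Let $\omega'$ be a limit point of $\omega_\varepsilon$. Since $\phi_\varepsilon$ fits $\theta_\varepsilon$, the inequality $\mu\omega'>\gamma$ would force $\omega'=0$, which is absurd, while $\mu\omega'<\gamma$ forces $\omega'=1$. So either $\omega'=1$ and $\mu<\gamma$, or $\mu\omega'=\gamma$. In both cases $\omega'=\gamma/\max(\gamma,\mu)$.\epf

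\subsection{Proof of Corollary \ref{test}}

Under $\mathcal H_0$ we have $V=I$ and $T=0$. The entries of $Z_\gamma$ below the block diagonal are the functions $b^{-1}\one_B(y)y_iy_j$ evaluated at $Y$, for $d_0$ distinct pairs $i>j$. Changing the sign of one coordinate shows that any two of them are uncorrelated. Rotation invariance gives $P(\one_By_1^4)=3P(\one_By_1^2y_2^2)$, whence $P(\one_B\|y\|^4)=q(q+2)P(\one_By_1^2y_2^2)$. Each entry therefore has variance $\tau$, and the result follows from Theorem \ref{main}.\epf

\end{document}
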